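\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Proof of the Conditional\\Regret-Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the conditional regret-capacity theorem, which
identifies the minimax batch regret with a maximal conditional mutual
information. Once priors are left unnormalized, the theorem follows from one
chain of inequalities and one convergent subsequence. No derivative, minimax
theorem or topology on the parameter space is needed. The proof allows
countable alphabets, classes with no optimal prior, and training data that the
optimal prior rules out. An example with memoryless sources shows that the last
case does occur. The same argument proves the R\'enyi version of the theorem.
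\end{abstract}

\section{Introduction}

A universal predictor has to compete with the true source without knowing which
member of a given class it is~\cite{merhav}. Under logarithmic loss, the
smallest regret that it can guarantee equals the capacity of the channel from
the parameter to the data. This is the regret-capacity theorem, known in source
coding as the redundancy-capacity theorem~\cite{gallager,kemperman}.

In \emph{batch universal prediction}~\cite{fogel,batch}, the predictor first
sees a training corpus and is then scored on fresh data. Bondaschi and
Gastpar~\cite[Theorem~1]{source} state the corresponding conditional theorem:
if a prior $w^*$ maximizes the conditional mutual information, then the maximum
is the minimax regret, and the posterior mixture built from $w^*$ attains it.

Earlier proofs follow two routes. The first perturbs the prior.
In~\cite{source}, the mutual information is differentiated at $w^*$ in the
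direction of a point mass. This requires the posterior to be defined for every
corpus that the class can generate, which the hypotheses do not ensure (see
Section~\ref{sec:example}). Komaki~\cite[Theorem~2]{komaki} had identified this
obstacle and overcome it for finite alphabets. He optimizes over a sequence of
weakly compact sets of priors, differentiates along paths built from
consecutive optimizers, and controls the resulting terms in the limit. The
second route invokes a general minimax theorem: Sion's in~\cite{vituri}, and
Fan's, after smoothing the predictors, in~\cite[Appendix~A]{han}. More
recently, \cite[Theorem~2]{journal} gives the result for finite alphabets
without assuming an optimal prior. Its authors describe their proof as a
conditional generalization of an earlier unconditional one and defer it to an
appendix, with which we make no line-by-line comparison.

In this paper, we prove the whole theorem directly, using unnormalized priors.
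We weigh the distance of a prior from capacity by its total mass, and nearly
minimize this quantity among all sufficiently heavy priors. Adding a unit mass
at any source then yields a predictor whose regret for that source is almost
bounded by the capacity. Since the prior is heavy, the added mass hardly moves
the predictor, so a single predictor serves all sources in the limit. The proof
uses neither convexity of the regret nor continuity or differentiability of the
mutual information, and it involves no separating hyperplane.

Several ingredients are borrowed. Dominating a reference prior so that all
posteriors exist is Komaki's device. Replacing a derivative by an inequality
and a limit is classical for unconditional capacity, see
e.g.~\cite[Ch.~5]{pw}, and the inequality is also the ``be the leader'' step of
online learning~\cite{kalai}. The use of near-optimizers is in the spirit
of~\cite{kemperman,ekeland}. What we believe to be new is the selection rule
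\eqref{eq:choice}, which brings the general theorem within reach of that
classical step.

The argument depends little on the form of the regret. We use it again to prove
the version for R\'enyi divergence and Sibson's mutual
information~\cite[Theorem~4]{source}.

\section{Batch Regret and Mixture Predictors}

Let $\mathcal{X}$ be a finite or countably infinite alphabet, and let
$\mathcal{P}=\{p_\theta:\theta\in\Theta\}$ be a class of distributions on
batches $y\in\mathcal{X}^\ell$. We only assume that $\Theta$ is a non-empty
measurable space and that each map $\theta\mapsto p_\theta(y)$ is measurable. A
training corpus $x^n=(x_1,\dots,x_n)$ consists of $n$ independent batches and
has probability $p_\theta(x^n)=\prod_i p_\theta(x_i)$. A predictor $\hat p$
assigns to each corpus a distribution $\hat p(\cdot|x^n)$ on
$\mathcal{X}^\ell$. Logarithms are natural.

\begin{dfn}[Batch regret~\cite{batch}]
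The regret of $\hat p$ for the source $\theta$ is
\begin{equation}
R(\hat p,\theta)\triangleq\sum_{x^n}p_\theta(x^n)\sum_y p_\theta(y)
\log\frac{p_\theta(y)}{\hat p(y|x^n)}\in[0,\infty].
\end{equation}
A predictor is \emph{minimax} if it minimizes $\sup_\theta R(\hat p,\theta)$.
\end{dfn}

For a finite measure $v$ on $\Theta$, let $p_v(x^n)=\int p_\theta(x^n)\,dv$.
Where $p_v(x^n)>0$, the \emph{conditional mixture} is
\begin{equation}
\label{eq:mixture}
\hat p_v(y|x^n)\triangleq\frac{\int p_\theta(x^n)p_\theta(y)\,dv}{p_v(x^n)}.
\end{equation}
It does not change when $v$ is rescaled. For a prior $w$, that is, a
probability measure on $\Theta$, let
$(\theta,X^n,Y)\sim w(d\theta)p_\theta(x^n)p_\theta(y)$ and write
\begin{equation}
I_w\triangleq I_w(\theta;Y\mid X^n)
=\mathbb{E}\left[\log\frac{p_\theta(Y)}{\hat p_w(Y|X^n)}\right].
\end{equation}

Corpora that no source can generate affect none of these quantities, so we
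discard them. For each remaining corpus, pick a source that can generate it.
Giving positive weights to these countably many sources produces a prior $\mu$
such that
\begin{equation}
p_\mu(x^n)>0\quad\text{for every }x^n.
\end{equation}

\section{The Conditional Regret-Capacity Theorem}

The following statement contains \cite[Theorem~1]{source}. It drops the
assumption that an optimal prior exists, and it accounts for the corpora on
which \eqref{eq:mixture} reads $0/0$.

\begin{thm}
\label{thm:main}
Let $C\triangleq\sup_w I_w(\theta;Y\mid X^n)$. Then a minimax predictor
$\hat p^*$ exists, and
\begin{equation}
\min_{\hat p}\sup_\theta R(\hat p,\theta)=C.
\end{equation}
If a prior $w^*$ attains $C$, then $\hat p^*$ can be taken to satisfy
\begin{equation}
\label{eq:agree}
\hat p^*(y|x^n)=\hat p_{w^*}(y|x^n)\quad\text{whenever }p_{w^*}(x^n)>0.
\end{equation}
If also $C<\infty$, every minimax predictor satisfies \eqref{eq:agree}.
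\end{thm}

\begin{IEEEproof}
We begin with the lower bound. Splitting the logarithm at $\hat p_w$ gives the
standard identity
\begin{equation}
\label{eq:split}
\int R(\hat p,\theta)\,dw
=I_w+\sum_{x^n}p_w(x^n)\,D\big(\hat p_w(\cdot|x^n)\,\|\,\hat p(\cdot|x^n)\big).
\end{equation}
It holds in $[0,\infty]$, as log-likelihood ratios have integrable negative
parts. Hence $\sup_\theta R(\hat p,\theta)\ge C$ for every $\hat p$, which
settles the case $C=\infty$. For $C<\infty$, it suffices to find a predictor
whose regret is at most $C$ for every source. Indeed, for any such predictor,
\eqref{eq:split} with $w=w^*$ forces the last sum to vanish, which is
\eqref{eq:agree}.

To find one, write each finite measure $v\ge\mu$ as $v=mw$, with $m$ its total
mass, and define its \emph{gap}
\begin{equation}
\label{eq:gap}
G(v)\triangleq\max_{\hat p}\int\big(C-R(\hat p,\theta)\big)\,dv=m(C-I_w)\ge0.
\end{equation}
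The equality follows from \eqref{eq:split}, and the maximum is attained at
$\hat p_v$. Since $G$ is finite and bounded below, for each integer $k\ge1$
there is a finite measure $v_k\ge k\mu$ with
\begin{equation}
\label{eq:choice}
G(v_k)\le\inf_{v\ge k\mu}G(v)+\frac1k.
\end{equation}
Take any $\tilde\theta\in\Theta$, and let $q_k$ be the conditional mixture of
$v_k+\delta_{\tilde\theta}$. This measure also dominates $k\mu$, so
\begin{align}
G(v_k)-\frac1k&\le G(v_k+\delta_{\tilde\theta})\notag\\
&=\int\big(C-R(q_k,\theta)\big)\,dv_k+C-R(q_k,\tilde\theta)\notag\\
&\le G(v_k)+C-R(q_k,\tilde\theta).\label{eq:chain}
\end{align}
Thus $R(q_k,\tilde\theta)\le C+1/k$. Moreover, by \eqref{eq:mixture},
$q_k(\cdot|x^n)$ is the average of $\hat p_{v_k}(\cdot|x^n)$ and
$p_{\tilde\theta}$ with weights proportional to $p_{v_k}(x^n)\ge kp_\mu(x^n)$
and $p_{\tilde\theta}(x^n)\le1$. Therefore
\begin{equation}
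\label{eq:close}
\big|q_k(y|x^n)-\hat p_{v_k}(y|x^n)\big|\le\frac{1}{kp_\mu(x^n)}\to0.
\end{equation}
The predictors $\hat p_{v_k}$ do not depend on $\tilde\theta$. They have
countably many entries, all in $[0,1]$, so a subsequence converges pointwise to
some $q$. By \eqref{eq:close}, $q_k\to q$ along this subsequence for every
$\tilde\theta$. If $\mathcal{X}$ is finite, then $q$ is a predictor and
$R(q,\tilde\theta)=\lim R(q_k,\tilde\theta)\le C$, as required.

If $\mathcal{X}$ is infinite, the mass $s(x^n)=\sum_y q(y|x^n)$ might be less
than one, so we normalize. Fatou's lemma, applied to the non-negative terms
$p\log(p/q_k)-p+q_k$ with $p=p_{\tilde\theta}(y)$, gives
\begin{equation*}
\sum_{x^n}p_{\tilde\theta}(x^n)\bigg[\sum_y p_{\tilde\theta}(y)
\log\frac{p_{\tilde\theta}(y)}{q(y|x^n)}+s(x^n)-1\bigg]\le C.
\end{equation*}
Each corpus is possible under some $\tilde\theta$, so this forces $s>0$. Since
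$\log s\le s-1$, the predictor $q/s$ has $R(q/s,\tilde\theta)\le C$ for every
$\tilde\theta$.
\end{IEEEproof}

When $w^*$ exists and $C<\infty$, the regret of $\hat p^*$ is at most $C$ and
has $w^*$-mean $C$, so its supremum over $\theta$ is a maximum. If in addition
$p_{w^*}$ is positive everywhere, one may take $\mu=w^*$ and $v_k=kw^*$. The
proof then reduces to the classical perturbation argument mentioned in the
Introduction, for which we claim no novelty.

Independence of $X^n$ and $Y$ given $\theta$ played no role. With
$p_\theta(y|x^n)$ in place of $p_\theta(y)$, the same proof gives the minimax
identity for arbitrary joint distributions, the setting
of~\cite{komaki,journal}.

\section{Undefined Posteriors for IID Sources}
\label{sec:example}

This section is not needed for the proofs. It shows why perturbing $w^*$ does
not by itself establish Theorem~\ref{thm:main}, even for a finite class. Let
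$n=\ell=1$ and $\mathcal{X}=\{1,2,3,4\}$, and consider the four sources
\begin{align*}
p_a&=(1,0,0,0), & p_b&=(\tfrac12,\tfrac12,0,0),\\
p_c&=(0,0,1,0), & p_d&=(0,0,\tfrac9{10},\tfrac1{10}).
\end{align*}
An optimal prior $w^*$ exists, because $I_w$ is continuous on the simplex. The
training symbol reveals which of the two pairs contains the source. Hence, for
priors $w'$ on $\{a,b\}$ and $w''$ on $\{c,d\}$,
\begin{equation}
I_{\lambda w'+(1-\lambda)w''}=\lambda I_{w'}+(1-\lambda)I_{w''}.
\end{equation}
The prior $w'=(\frac13,\frac23)$ gives $I_{w'}=\frac12\log\frac43$. On the
other hand, \eqref{eq:split} with the constant predictor $p_d$ gives
$I_{w''}\le\log\frac{10}9<\frac12\log\frac43$ for every $w''$. So every optimal
prior is supported on $\{a,b\}$, and its posterior is undefined after the
symbols $3$ and $4$.

Now perturb $w^*$ to $(1-t)w^*+t\delta_c$. For every $t>0$, the mixture
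predicts $p_c$ after the symbol $3$. This gives zero regret for $c$, but
infinite regret for $d$. Perturbation therefore bounds the regret of each
source with a predictor that depends on that source, even as $t\to0$.

Nor is it enough to take nearly optimal priors of full support. The mixtures of
$(1-t-t^2)w^*+t\delta_c+t^2\delta_d$ also tend to $p_c$ after the symbol $3$.
The rule \eqref{eq:choice} avoids this because its tolerance is small compared
with a unit mass, however large the total mass is.

\section{Extension to the Batch $\alpha$-Regret}

Fix $1<\alpha<\infty$ and let
\begin{equation}
S(\hat p,\theta)\triangleq\sum_{x^n,y}p_\theta(x^n)\,p_\theta(y)^\alpha\,
\hat p(y|x^n)^{1-\alpha},
\end{equation}
with $0\cdot\infty=0$. In this notation, the two measures used
in~\cite{source} read as follows.

\begin{dfn}
The batch $\alpha$-regret and the conditional Sibson mutual information
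$I_\alpha^w=I_\alpha^w(\theta,Y\mid X^n)$ are
\begin{align}
R_\alpha(\hat p,\theta)&\triangleq\frac1{\alpha-1}\log S(\hat p,\theta),\\
I_\alpha^w&\triangleq\frac1{\alpha-1}\log\min_{\hat p}\int S(\hat p,\theta)\,dw.
\label{eq:sibson}
\end{align}
\end{dfn}

The minimizer is known~\cite{sibson,tomamichel,source}, and we recall its
derivation. For a finite measure $v$, put
\begin{equation}
a_v(x^n,y)\triangleq
\left(\int p_\theta(x^n)\,p_\theta(y)^\alpha\,dv\right)^{1/\alpha}
\end{equation}
and $Z_v(x^n)\triangleq\sum_y a_v(x^n,y)$, which is positive exactly when
$p_v(x^n)$ is. Jensen's inequality for $t\mapsto t^\alpha$ under each
$\hat p(\cdot|x^n)$ gives
\begin{align}
\int S(\hat p,\theta)\,dv
&=\sum_{x^n,y}a_v(x^n,y)^\alpha\,\hat p(y|x^n)^{1-\alpha}\notag\\
&\ge\sum_{x^n}Z_v(x^n)^\alpha.\label{eq:jensen}
\end{align}
When the last sum is finite, strict convexity shows that equality holds if and
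only if, wherever $p_v(x^n)>0$, the predictor equals the \emph{conditional
$\alpha$-NML}
\begin{equation}
\hat p_{\alpha,v}(y|x^n)\triangleq\frac{a_v(x^n,y)}{Z_v(x^n)}.
\end{equation}
The next statement contains \cite[Theorem~4]{source}.

\begin{thm}
Let $C_\alpha\triangleq\sup_w I_\alpha^w$. Then
\begin{equation}
\min_{\hat p}\sup_\theta R_\alpha(\hat p,\theta)=C_\alpha,
\end{equation}
and the minimum is attained. If $C_\alpha=\infty$, every predictor attains it.
If $C_\alpha<\infty$ and a prior $w^*$ achieves $C_\alpha$, every minimizer
equals $\hat p_{\alpha,w^*}$ wherever $p_{w^*}(x^n)>0$.
\end{thm}

\begin{IEEEproof}
Let $K=e^{(\alpha-1)C_\alpha}$. By \eqref{eq:sibson},
$\sup_\theta S(\hat p,\theta)\ge K$ for every $\hat p$, so we may assume
$K<\infty$. The last sum in \eqref{eq:jensen} is then finite for every $v$. It
suffices to find a predictor with $S\le K$ for every source, because any such
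predictor gives equality in \eqref{eq:jensen} for $v=w^*$.

For finite $v\ge\mu$, the gap
\begin{equation}
G(v)\triangleq\max_{\hat p}\int\big(K-S(\hat p,\theta)\big)\,dv
\end{equation}
is finite and non-negative, and is attained at $\hat p_{\alpha,v}$. Choose
$v_k\ge k\mu$ by \eqref{eq:choice}. For any $\tilde\theta$, let $q_k$ be the
conditional $\alpha$-NML of $v_k+\delta_{\tilde\theta}$. The chain
\eqref{eq:chain}, with $K$ and $S$ in place of $C$ and $R$, gives
$S(q_k,\tilde\theta)\le K+1/k$.

Since $t\mapsto t^{1/\alpha}$ is increasing and subadditive, adding
$\delta_{\tilde\theta}$ raises $a_{v_k}(x^n,y)$ by an amount between $0$ and
$p_{\tilde\theta}(y)$. These amounts sum over $y$ to at most one, whereas
$Z_{v_k}(x^n)\ge k^{1/\alpha}Z_\mu(x^n)>0$. Hence
\begin{equation}
\big|q_k(y|x^n)-\hat p_{\alpha,v_k}(y|x^n)\big|
\le\frac1{k^{1/\alpha}Z_\mu(x^n)}\to0.
\end{equation}
Let $q$ be the pointwise limit of a subsequence of $\hat p_{\alpha,v_k}$. Then
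$q_k\to q$ along this subsequence, and Fatou's lemma gives
$S(q,\tilde\theta)\le K$ for every $\tilde\theta$. In particular, each sum
$\sum_y q(y|x^n)$ is positive. It is also at most one, so normalizing $q$
cannot increase $S$, and this yields the required predictor.
\end{IEEEproof}

\end{document}
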